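# Variance Reduction Is Near-Optimal from Dimension Eight On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods such as SPIDER and STORM find an $\epsilon$-stationary point of a non-convex expectation with $\widetilde O(\epsilon^{-3})$ stochastic gradients, even under generalized smoothness. The lower bound behind their optimality needs a dimension that grows with $1/\epsilon$. We show that dimension eight suffices. On $\mathbb R^8$, every randomized algorithm needs $\widetilde\Omega(\epsilon^{-3})$ queries, even if every sample function is smooth, the noise is bounded, the objective has a Lipschitz Hessian, and samples can be reused freely. Conversely, for standard smooth problems, we give an algorithm with complexity $O(\epsilon^{-3+c})$ for an absolute constant $c>0$. It works for $d\le6$, and for $d=7$ when the objective has a Lipschitz Hessian. For such objectives, the exponent $3$ is therefore optimal if and only if $d\ge8$.

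## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E[f(x,\Xi)],\tag{1}$$
where $F$ may be non-convex and the goal is a point with $\|\nabla F(x)\|\le\epsilon$. SGD needs $O(\epsilon^{-4})$ stochastic gradients. When the sample functions are smooth, evaluating each sample at two points reduces this to $O(\epsilon^{-3})$ (Fang et al., 2018; Cutkosky and Orabona, 2019). Liu, Jagabathula and Zhou (2023) proved that Normalized STORM keeps this rate, with high probability and up to logarithms, under almost sure $(L_0,L_1)$-smoothness and affine noise.

These guarantees are called optimal because of the lower bound of Arjevani et al. (2023), which leaves two questions open. First, its oracle makes rare and very large errors, so it violates the almost sure assumptions of the high-probability theory. Second, its dimension is polynomial in $1/\epsilon$. It says nothing about a model with a fixed number of parameters, where an algorithm could search the space and skip most of the descent path.

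We answer the first question, and we locate the dimension at which such skipping becomes impossible.

### 1.1 Our Contributions

- We prove an $\widetilde\Omega(\epsilon^{-3})$ lower bound in every dimension $d\ge8$, under almost sure smoothness and bounded noise. It allows function values and unlimited reuse of samples. Normalized STORM is thus near-optimal in $\epsilon$ under its own assumptions, for all $L_1,\sigma_1\ge0$.
- For standard smooth problems, we improve on $\epsilon^{-3}$ by a polynomial factor when $d\le6$. The same holds for $d=7$ if $\nabla^2F$ is Lipschitz. Each sample is evaluated at no more than two points.
- The hard objectives have Lipschitz Hessians, so the critical dimension for this class is exactly eight. Without the Hessian condition it is seven or eight, and we do not decide which.

### 1.2 Related Work

**Variance reduction and generalized smoothness:** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness. The $\epsilon^{-3}$ rate was extended to it by Reisizadeh et al. (2023), Chen et al. (2023) and Liu et al. (2023). Liang and Luo (2026) determine the dimension-free complexity when only the objective is $(L_0,L_1)$-smooth. Peng, Tang and Jia (2026) prove tight dimension-free bounds for individually smooth finite sums. Our encoding of the objective in weakly biased signs is in the spirit of their weak hiding.

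**Stationary points in fixed dimension:** Hidden descending paths and trapping arguments go back to Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Random sampling as a shortcut in local search is due to Aldous (1983). The closest results concern exact oracles. The preprint arXiv:2612.39689 shows that gradient descent is optimal for $d\ge7$, and arXiv:2612.42959 determines further fixed-dimensional exponents. We claim no novelty for the principle that a dimension-free rate can be tight in fixed dimension. The new issue here is that reusing a sample makes fine features of $F$ much cheaper to measure than coarse ones. Our search also uses the classical link between percolation and capacity (Lyons, 1992).

## 2 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm and $|Q|$ is the volume of $Q$. The cube $3Q$ has the same center as $Q$ and three times its side. The variance of a vector or matrix is the sum of the variances of its entries.

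### 2.1 Problem Setup

There are i.i.d. samples $\Xi_1,\Xi_2,\dots$, and a *query* $(x,i)$ returns $\nabla f(x,\Xi_i)$. Both $x$ and $i$ may be chosen adaptively. We count queries. Assumptions 1–4 follow Liu et al. (2023).

**1. Finite gap:** $F(0)-\inf F\le\Delta$.

**2. Unbiased gradients:** $\mathbb E\nabla f(x,\Xi)=\nabla F(x)$.

**3A/3B. Smoothness:** $\|\nabla f(x,\Xi)-\nabla f(y,\Xi)\|\le(L_0+L_1\|\nabla F(x)\|)\|x-y\|$ whenever $\|x-y\|\le1/L_1$. This holds almost surely (A) or in root mean square (B).

**4A/4B. Affine noise:** $\|\nabla f(x,\Xi)-\nabla F(x)\|\le\sigma_0+\sigma_1\|\nabla F(x)\|$, almost surely (A) or in root mean square (B).

**5. Lipschitz Hessian:** $\nabla^2F$ is $L_H$-Lipschitz. This concerns only the objective.

### 2.2 Content and Percolation

Let $d\in\{6,7\}$ and fix an integer $G\ge2$. A *cube* is a half-open $G$-adic cube, so it has $G^d$ children. For a cube $Q$ of side $\ell$, define
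$$e(Q)=\max\{\ell^{d-2},\ell^{d-4}\},\qquad \omega(Q)=\omega(\ell)=\frac{|Q|}{e(Q)}=\min\{\ell^2,\ell^4\}\le e(Q)^{2/(d-2)}.$$
The *weight* of a family of cubes is the sum of $e(Q)$ over the family. The *content* $\mu(S)$ of a finite union of cubes $S$ is the least weight of a finite cover of $S$. It satisfies
$$\mu(S\cap Q)=\min\Big\{e(Q),\sum_{Q'\text{ child of }Q}\mu(S\cap Q')\Big\}.\tag{2}$$

A *percolation* from $Q$ keeps $Q$. It then keeps each child $Q''$ of a kept cube $Q'$ independently with probability $e(Q'')/e(Q')$. The expected number of kept cubes of side $\ell$ is $\omega(Q)/\omega(\ell)$.

**Lemma 2.1.** *Let $\mathcal A$ be a family of disjoint cubes at most $n$ generations below $Q$. A percolation from $Q$ keeps some member of $\mathcal A$ with probability between $2^{-n}\mu(\bigcup\mathcal A)/e(Q)$ and $\mu(\bigcup\mathcal A)/e(Q)$.*

## 3 Algorithm and Results

### 3.1 Normalized Descent with Multiscale Search

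Assume $L_1=\sigma_1=0$. Let $(d,p)=(6,2)$, or $(d,p)=(7,3)$ under Assumption 5. Smaller dimensions are handled by adding unused coordinates.

Multiply $f$ by $8/\epsilon$, so that the target becomes $\|\nabla F\|\le8$. Let $q$ be a large absolute integer. Choose the least $G$ for which $N=G^q$ bounds all the rescaled problem constants. We may assume that $N$ is large. We measure *cost* in units of $N^2$ queries, so SPIDER has cost $O(N)$.

For the upper bound, $a\lesssim b$ hides a constant depending on $q$ and an absolute power of $\log N$. The notation $a\preceq b$ also hides a factor $G^C$, with $C$ **independent of $q$**.

**Parameters.** Let $\kappa$ and $\gamma$ interpolate the following values linearly, and let $\alpha_*$ be the first node.

| | $d=6$ | $d=7$ |
|---|---|---|
| $\alpha$ | $0.15,\ 0.65,\ 1$ | $0.01,\ 0.06,\ 0.36,\ 0.72,\ 1$ |
| $\kappa(\alpha)$ | $-0.5,\ 1.26,\ 3.01$ | $-0.49,\ -0.354,\ 0.73,\ 2.324,\ 4.001$ |
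| $\gamma(\alpha)$ | $0.65,\ 1,\ 1$ | $0.28,\ 0.358,\ 0.716,\ 1,\ 1$ |

Put $\zeta=10^{-4}$, $\lambda(\alpha)=\frac d{d-2}\kappa(\alpha)-4\alpha$, and
$$h_i=N/G^{i+1}=N^{\alpha_i},\qquad K_i=N^{\kappa(\alpha_i)},\qquad k_i=N^{\lambda(\alpha_i)+2\zeta}\qquad(0\le i\le m),$$
where $m$ is the last index with $\alpha_m\ge\alpha_*$.

Let $b(i)$ be the last index with $h_{b(i)}\ge N^{\gamma(\alpha_i)}/G$. It is nondecreasing, and $b(i)<i$ for $i\ge1$. Let $s_i$ be the largest power of $G$ with $Ns_i^p\le c'h_i$, for a small absolute constant $c'$. Cubes of side $s_i$ are the *leaves* of level $i$.

All estimates and tests below are thought of as drawn in advance for all cubes. They are computed only when needed and are then stored.

**Lemma 3.1.** *The following estimates can be made with failure probability $N^{-C}$, for any fixed $C$.*

*(a) There is a field $\hat g$ with $\|\hat g-\nabla F\|\le1$ on the ball of radius $2N$. Evaluating it at points that lie on a path of length at most $N$ and in $n$ unit cubes costs $\lesssim N(n/N)^{1/(d-1)}$.*

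*(b) Let $P$ have side in $[G,Gh_i]$, and let $x\in P$. Each cube $Q\subset3P$ with side between $s_i$ and that of $P$ can be* opened*, after its ancestors in this range, at cost $\preceq\omega(Q)/h_i^2$. Opening a leaf gives a polynomial $\phi_Q$ with $|\phi_Q-(F-F(x))|\le h_i$ on $Q$.*

**Cells.** The algorithm maintains nested partitions into *cells* of levels $0,\dots,m$. Level $0$ starts as the partition into cubes of side $Gh_0$. A new level-$(i-1)$ cell of side $\ell$ starts with a partition into level-$i$ cells of side $\min\{\ell,Gh_i\}$. For a cell $C$ with cube $P$, the $3^d$ cubes forming $3P$ are its *roots*.

When a level-$i$ cell $C$ is searched from the point $x_C$, we use Lemma 3.1(b) with $x=x_C$. Let $\Omega_C$ be the union of the leaves $Q\subset3P$ that lie in the parent cell's set, if there is a parent, and contain a point $y$ with
$$\phi_Q(y)+\|y-x_C\|<-2h_i.\tag{3}$$
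Moving to such a point is a *jump*. For a fixed chain of nested cells, write $\Omega_0\supset\Omega_1\supset\cdots$ for their sets, and put $\mu_j(Q)=\mu(\Omega_j\cap Q)$.

**Tests.** $\mathrm{Test}(Q,j,n)$ runs $O_q(n\log N)$ percolations from $Q$ and counts those that reach a leaf of $\Omega_j$. By Lemma 2.1 and a Chernoff bound, a threshold on this count gives, with high probability,
$$\text{pass}\ \Rightarrow\ \mu_j(Q)\gtrsim e(Q)/n,\qquad\quad \text{fail}\ \Rightarrow\ \mu_j(Q)<e(Q)/n.$$
A pass exhibits a leaf of $\Omega_j$. A cube smaller than a leaf passes exactly when it lies in $\Omega_j$. Call $Q$ *$j$-dense* if it passes $\mathrm{Test}(Q,j',1)$ for all $j'\le j$. These outcomes are stored with the level-$j'$ cell and shared by its descendants.

**Search.** A search of a level-$i$ cell runs two procedures in each root $R$. Each is repeated $O(\log N)$ times, and a repetition is aborted when its cost reaches $h_i/G$.

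- **(S1)** Run $\lceil N^{-\zeta}h_i^3/\omega(R)\rceil$ percolations from $R$, looking for a leaf of $\Omega_i$.
- **(S2)** If $i\ge1$, run $\lceil N^\zeta e(R)/K_i\rceil$ percolations from $R$, stopping at $b(i)$-dense cubes or at side $s_{b(i)}$. Collect the dense cubes reached that have $e(Q)\le K_{i-1}$. For $j=b(i)+1,\dots,i$, discard those that fail $\mathrm{Test}(Q,j,n_{ij})$, where $n_{ij}=K_i/(h_ik_j)$. A final survivor gives a leaf of $\Omega_i$.

> **Algorithm 1.** Start at $x=0$ and repeat the following.
>
> 1. If an epoch has already started in the unit cube containing $x$, go to step 4.
> 2. For $i=0,\dots,m$, search the level-$i$ cell containing $x$, unless it is initialized. If the search succeeds, jump, discard its data, and return to step 1. Otherwise the cell becomes *initialized* and keeps its data.
> 3. Record a *visit* in these $m+1$ cells. Replace any level-$i$ cell that has $G^{d+1}h_i$ visits by its $G^d$ children, as new uninitialized cells.
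> 4. Run an *epoch*. Until $x$ is at distance at least $1$ from the start of the epoch, output $x$ if $\|\hat g(x)\|\le7$, and otherwise set $x\leftarrow x-\hat g(x)/(N\|\hat g(x)\|)$.

A cell of side $G$ contains only $G^d$ unit cubes, so it is never split.

### 3.2 Complexity Guarantees

**Theorem 3.2.** *Let $d\ge8$ and $L_1,\sigma_1\ge0$, and suppose that $M=\min\{\Delta,L_0,\sigma_0,L_H\}/\epsilon$ exceeds an absolute constant. Consider any randomized algorithm making at most $cM^3/\log^5M$ queries, where $c>0$ is absolute. There is an instance satisfying Assumptions 1, 2, 3A, 4A and 5 on which its output has $\|\nabla F\|>\epsilon$ with probability at least $1/2$. This remains true if queries also return $f(x,\Xi_i)$.*

**Theorem 3.3.** *Suppose Assumptions 1, 2, 3B and 4B hold with $L_1=\sigma_1=0$. Suppose also that $d\le6$, or that $d=7$ and Assumption 5 holds. Let $M=\max\{\Delta,L_0,\sigma_0,L_H\}/\epsilon\ge2$, omitting $L_H$ if $d\le6$. With probability at least $1-1/M$, Algorithm 1 finds an $\epsilon$-stationary point using $O(M^{3-c})$ queries, where $c>0$ is absolute.*

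Theorem 3.3 also covers $L_1,\sigma_1>0$ when $\nabla F$ is bounded, since the bound can be absorbed into $L_0$ and $\sigma_0$. Combining both theorems with the $\widetilde O(\epsilon^{-3})$ guarantee of Liu et al. (2023, Theorem 3.1) gives the threshold.

**Corollary 3.4.** *Fix positive $\Delta,L_0,\sigma_0,L_H$, and let $L_1=\sigma_1=0$. Under Assumptions 1, 2, 3A, 4A and 5, the minimax query complexity at success probability $2/3$ is $\widetilde\Theta(\epsilon^{-3})$ for $d\ge8$ and $O(\epsilon^{-3+c})$ for $d\le7$. Without Assumption 5, the same holds for every $d\ne7$.*

## 4 Theoretical Analysis

This section explains the ideas and states the main lemmas. All proofs are in the appendix.

### 4.1 Towards the Lower Bound

Write $x=(t,y)\in\mathbb R\times\mathbb R^7$, and think of $t$ as time. Let $B$ be the convolution of $\max\{t,\|y\|-t\}$ with a smooth radial probability density supported in the unit ball. Then $B\ge0$, its derivatives of orders one to three are bounded, and $B=t$ where $\|y\|\le2t-3$.

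We dig a descending channel into this rising background. A channel is cheap to follow, so we interrupt it with flat *rooms* whose exits are hard to find. Each room hides smaller rooms in its floor.

The smallest rooms need a different mechanism. They must be thin to remain hidden, yet a thin feature can be measured cheaply by reusing samples. We make each of them a two-dimensional sheet, with its exit at the apex of a cone of slope $O(1)$. A query at distance $\varrho$ from the apex carries information proportional to $\varrho^{-2}$. Averaged over a sheet, this is only logarithmic.

**Lemma 4.1.** *Let $N=T^{888}$ for a large integer $T$. There are a random smooth function $H$ on $\mathbb R^8$, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_{N-1}$, and a random point $V_*\in\mathbb R^7$ with the following properties.*

*(a) $H$ is supported in a fixed ball. It and its derivatives up to order three are $O(N)$.*

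*(b) $\|\nabla(B-H)(t,y)\|\ge c_0$ whenever $\|y-V_*\|>1$, where $c_0>0$ is absolute. The point $V_*$ is independent of $\mathcal F_{N-1}$ and uniform on a ball of radius at least $T$.*

*(c) There are deterministic functions $\psi_\tau$ such that, for all $(t,y)$,*
$$\operatorname{Var}(\nabla H(t,y)\mid\mathcal F_\tau)+\operatorname{Var}(\nabla^2H(t,y)\mid\mathcal F_\tau)\le\psi_\tau(t),\qquad\sum_\tau\psi_\tau(t)=O(\log N).$$

Part (c) says that one query helps to cross only logarithmically many of the $N$ cuts $\tau$. With suitable noise, each cut takes about $N^2$ queries to cross.

### 4.2 Towards the Upper Bound

Gradient estimates are stored, so the cost of descent is governed by the number of visits. Almost every visit takes place inside the low set of its cell.

**Lemma 4.2.** *The trajectory has length at most $N$ and contains at most $N/h_i$ jumps of level $i$. The number of initialized level-$i$ cells is $\lesssim N/(Gh_i)$. For all but $\lesssim N/G$ visits, the following epoch stays in the set $\Omega_C$ of the level-$m$ cell of that visit.*

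On the other hand, the search of an initialized cell has failed. Its low set is therefore either small or hidden in the floor of a higher low set. The higher set was itself too small to be found at an earlier level. Below dimension eight, these restrictions compound quickly. The next lemma records the required inequalities.

**Lemma 4.3.** *The function $\kappa$ is convex, with slopes in $[(d-2)/2,\,6]$. For $\alpha_*\le\alpha\le\alpha'\le\gamma(\alpha)$, each of the following holds with slack at least $10\zeta$:*
$$(d-1)\alpha-2\gamma(\alpha)\le\kappa(\alpha),\tag{4}$$
$$\lambda(\alpha')\le\kappa(\alpha)-\alpha,\tag{5}$$
$$(1-2/d)\big(\kappa(\alpha')-\alpha'-\kappa(\alpha)+\alpha\big)\le2\alpha'-\alpha.\tag{6}$$
*For $\alpha=\alpha_*$, so do*
$$\kappa(\alpha)-\alpha+\tfrac{d-5}p(1-\gamma(\alpha))\le0,\qquad\lambda(\alpha')+\tfrac{d-5}p(1-\alpha')\le0.\tag{7}$$

At the last level, the low set is too small to contain a long trajectory.

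**Lemma 4.4.** *All but $\lesssim N/G$ visits belong to level-$m$ cells whose set $\Omega_C$ is covered by cubes of side less than $1$, with sides summing to at most $h_m$.*

Lemmas 4.2 and 4.4 hold on an event of probability at least $1-1/N$, specified in Appendix B.2.

## 5 Conclusion

The $\epsilon^{-3}$ rate of variance reduction is near-optimal on $\mathbb R^8$ under almost sure assumptions. For smooth problems with a Lipschitz Hessian, eight is the first dimension with this property.

Three questions remain. The case $d=7$ without Assumption 5 is open. Our saving $c$ is small and unoptimized, so it does not identify the exact exponents below dimension eight. Finally, our search compares distant points. We do not know whether it extends to $(L_0,L_1)$-smooth objectives with unbounded gradients.

---

# Supplementary Materials

## A Missing Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2.1

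A cube $Q'\subset Q$ is kept with probability $e(Q')/e(Q)$. An optimal cover consists of members of $\mathcal A$ and their ancestors, so a union bound gives the upper estimate.

Let $\pi(Q')$ be the probability of keeping a member of $\mathcal A$ inside $Q'$, given that $Q'$ is kept. It equals $1$ for members. For their ancestors, the inequality $1-\exp(-z)\ge\frac12\min\{1,z\}$ gives
$$e(Q')\pi(Q')\ge\tfrac12\min\Big\{e(Q'),\sum_{Q''\text{ child of }Q'}e(Q'')\pi(Q'')\Big\}.$$
Comparison with (2) and induction give the lower estimate. ∎

### A.2 Proof of Lemma 3.1

We boost every estimate by a coordinatewise median of $O(\log N)$ repetitions.

(a) Use dyadic cubes, with sides $\ell$ from $1$ down to a small multiple of $1/N$. Estimate $\nabla F$ at the center of each unit cube. For each smaller cube, estimate the gradient difference between its center and its parent's center, using the same sample at both points. This difference has second moment $O(N^2\ell^2)$. Accuracy of order $1/\log N$ therefore costs $\lesssim\ell^2$.

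Define $\hat g$ by summing these estimates along the chain of cubes containing the point. At side $\ell$, we use $O(\min\{n\ell^{-d},N/\ell\})$ cubes. The claim follows from
$$\min\{n\ell^{2-d},N\ell\}\le N(n/N)^{1/(d-1)}.$$

(b) Write $h=h_i$. Let $Q$ have side $\ell$ and center $z$. Let $z'$ be its parent's center, or $x$ if $Q$ is a root. Then $\|z-z'\|=O(G\ell)$. We estimate $F(z)-F(z')$ to within $h/(Cq)$, for a large constant $C$.

If $\ell\ge1$, use an $n$-point Riemann sum of stochastic gradients along the segment. Its bias is $\preceq N\ell^2/n$ and its standard deviation is $\preceq N\ell/\sqrt n$. As $h\le N$, some $n\preceq N^2\ell^2/h^2$ suffices. If $\ell=1$, also estimate $\nabla F(z)$ to within $h/(CqG)$.

If $\ell<1$, estimate $\nabla F(z)-\nabla F(z')$ to within $h/(CqG\ell)$ by same-sample differences. These gradient errors sum geometrically along a chain. With $U$ uniform on $[0,1]$, we have
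$$F(z)-F(z')=\langle\nabla F(z'),z-z'\rangle+\mathbb E\langle\nabla f(z'+U(z-z'),\Xi)-\nabla f(z',\Xi),\,z-z'\rangle.$$
The random term has second moment $\preceq N^2\ell^4$. Both estimates thus need $\preceq N^2\ell^4/h^2$ queries. Rounding up is harmless because $\ell\ge s_i$.

In a leaf, estimate the values at a $3\times\dots\times3$ grid in the same way, and interpolate. The interpolation error for exact values is $O(Ns_i^p)\le h/2$. ∎

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 3.2

It suffices to take $d=8$. Let $H$ be as in Lemma 4.1.

**The samples.** We use an orthogonal basis of $L^2(\mathbb R^8)$ consisting of compactly supported $C^3$ tensor-product wavelets that annihilate polynomials of degree at most two (Daubechies, 1988). Normalize the wavelets $\chi_\nu$ to have supremum norm of order one, and let $\ell_\nu$ be the dyadic scale of $\chi_\nu$. Write $H=\sum_\nu\theta_\nu\chi_\nu$. Lemma 4.1(a) gives $|\theta_\nu|=O(N\min\{1,\ell_\nu^3\})$.

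Keep the finitely many indices with $N^{-1}\le\ell_\nu\le N^2$ whose wavelets meet the fixed ball. The discarded terms have total gradient $O(1/N)$. Define
$$f(x,\Xi)=B(x)-\sum_\nu A_\nu\xi_\nu\chi_\nu(x),\qquad A_\nu=CN\min\{\ell_\nu,\ell_\nu^2\}.$$
Here $\Xi=(\xi_\nu)$ consists of independent signs with means $\theta_\nu/A_\nu\in[-\frac12,\frac12]$.

There are $O(\log N)$ scales, each with bounded overlap. Hence the gap, the gradient noise, $\nabla^2f$ and $\nabla^3F$ are all surely $O(N\log N)$. Moreover, $\|\nabla F\|>c_0/2$ unless $\|y-V_*\|\le1$.

**Information in one query.** Strengthen the oracle so that a query $(x,i)$ reveals every sign of $\Xi_i$ whose wavelet has $x$ in its support. Let $\mathbb P$ be the joint law of the construction and the transcript. Define $\mathbb Q_\tau$ in the same way, but with sign means $\mathbb E[\theta_\nu\mid\mathcal F_\tau]/A_\nu$. Under $\mathbb Q_\tau$, the transcript is independent of the construction given $\mathcal F_\tau$.

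Consider the chain rule for $\mathrm{KL}(\mathbb Q_\tau\|\mathbb P)$. A sign seen before contributes nothing. A new sign contributes $O(\operatorname{Var}(\theta_\nu\mid\mathcal F_\tau)/A_\nu^2)$ in conditional expectation.

Apply the Poincaré inequality to $H-\mathbb E[H\mid\mathcal F_\tau]$ on a box around the support of $\chi_\nu$. Use first derivatives if $\ell_\nu\ge1$ and second derivatives otherwise. The contribution is then at most $O(N^{-2})$ times the average of $\psi_\tau$ over that box. By Lemma 4.1(c), a query at $x$ contributes at most a deterministic amount $I_\tau(x)$, with
$$\sum_\tau I_\tau(x)=O(N^{-2}\log^2N).$$

**Choosing a cut.** Suppose the algorithm makes at most $cN^3/\log^2N$ queries $x_1,x_2,\dots$, with $c$ small. Averaging over the $N$ cuts and applying Markov's inequality gives a fixed $\tau$ with
$$\mathbb P\Big(\sum_nI_\tau(x_n)>\tfrac1{32}\Big)\le\tfrac18.$$
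Stop the algorithm just before this sum would exceed $1/32$. The two laws of the stopped process have divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Under $\mathbb Q_\tau$, the output is independent of $V_*$, so it succeeds with probability $o(1)$. The original algorithm therefore succeeds with probability at most $1/4+o(1)$. The same bound holds for some fixed realization of $H$.

Finally, multiply $f$ by $2\epsilon/c_0$. Take the largest $T$ for which $N\log N$ is at most a small constant times $M$. All the assumptions hold, and $N^3/\log^2N=\Omega(M^3/\log^5M)$. ∎

### B.2 Proof of Theorem 3.3

We work on the event that:

- all estimates and tests are correct;
- every percolation keeps $\lesssim\omega(Q)/\omega(\ell)$ cubes of each side $\ell$;
- every search procedure succeeds if one repetition of it has success probability at least $1/2$, given its estimates and tests.

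The second property follows from Chernoff bounds over $O(q)$ generations. There are polynomially many objects, so the event has probability at least $1-1/N$. On it, any output has $\|\nabla F\|\le8$.

Consider a cell as in Lemma 4.4. A completed epoch inside $\Omega_C$ is a path of diameter at least $1$ that stays within distance $2$ of its start. The covering cubes it meets therefore have total side $\Omega(1)$. Different visits start in different unit cubes, so each covering cube is met by the epochs of only $O(1)$ visits. The cell thus has $O(h_m)$ such visits.

By Lemmas 4.2 and 4.4, there are $\lesssim N/G$ visits in total. All epochs start in visited unit cubes. By Lemma 3.1(a), they cost $\lesssim NG^{-1/(d-1)}$.

A level-$i$ search costs $\lesssim h_i/G$, and there are $\lesssim N/h_i$ of them. The total number of queries is therefore $\lesssim N^3G^{-1/6}=N^{3-1/(6q)}$. ∎

## C Missing Proofs in Section 4

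### C.1 Proof of Lemma 4.1

In this proof, $\lesssim$ hides only absolute constants.

**Scales.** Define $D_k$ by the table below, so that $N=D_0$ and $D_5=1$. Put
$$R_k^7=D_kD_{k+1}^6\quad(k\le4),\qquad R_5=1/D_4,\qquad w_k=(D_{k-1}/N)^{1/3}.$$

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\log_TD_k$ | 888 | 756 | 518 | 286 | 111 | 0 |
| $\log_TR_k$ | 5424/7 | 552 | 2234/7 | 136 | 111/7 | −111 |
| $\log_Tw_k$ | | 0 | −44 | −370/3 | −602/3 | −259 |

For $k\le4$, let $S_k\subset\mathbb R^7$ be the ball of radius $R_k$, and put $v_k=R_k^7$. Let $S_5$ be the ellipsoid with semi-axes $(1,R_5,\dots,R_5)$, and put $v_5=R_5^5$. The table gives
$$D_{k-1}^2R_k^5\le D_k^6\quad(1\le k\le4),\qquad D_4^2R_5^2=1,\tag{8}$$
and, for $1\le k\le5$,
$$D_{k-1}^2w_k^3D_k\le v_k\le D_k^7,\tag{9}$$
$$w_k=o(R_k),\qquad D_{k-1}w_k^2=o(R_k^3).\tag{10}$$

**Wells.** Let $\varphi$ be a standard smooth step, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, with $\varphi'<0$ in between. It satisfies $\varphi'^2\lesssim1-\varphi$. It also satisfies $1-\varphi\lesssim|\varphi'|$ wherever $\varphi$ is bounded away from zero.

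A *well* is a function $W(y)=\varphi(\|\Lambda^{-1}(y-z)\|)$, with center $z$ and a diagonal matrix $\Lambda$ of semi-axes. Its *floor* is $\{W=1\}$ and its *wall* is $\{0<W<1\}$.

Ordinarily, $H(t,\cdot)$ is a sum of nested *frozen* wells of constant depths and one *active* term $a(t)W$ with $a'=2$. Centers and semi-axes change smoothly, with bounded derivatives up to order three. All durations below are deterministic.

**Rooms of level $1\le k\le4$.** On entry, the active well is a ball of radius $w_k$ centered at a point $Z$. Its depth is at least $D_{k-1}$ and $O(D_{k-1})$. Each of the following steps takes time $\Theta(D_k)$.

1. Widen the active well to the shape $S_k$.
2. Freeze all but $D_k$ of its depth, creating a term $a_fW_f$. Narrow the active part to radius $w_{k+1}$.
3. Run $D_k/D_{k+1}$ rooms of level $k+1$, with centers $Z+O_j$. After each room except the last, move the active well straight to the next center in time $D_{k+1}$.
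4. Move the active well straight to $Z+V$, where $V$ is uniform on $S_k/8$. Widen it to radius $w_k$.
5. Move it by $2R_k\mathbf e_2$, at unit speed while it meets the wall of $W_f$. Let $b(t)$ denote its depth relative to the floor, so $b'=2$. During this move, the two wells contribute
$$a_fW_f(1-W)+(a_f+b)W.\tag{11}$$
The active well emerges with depth $a_f+b$. Then decrease the depth of the abandoned well to zero.

In step 3, $O_1=0$, and $O_j$ is the sum $U_1+\dots+U_{j-1}$ folded by reflection into $[-R_k/24,R_k/24]^7$. The $U_j$ are independent and uniform on $[-D_{k+1},D_{k+1}]^7$. Every inner room thus lies in the floor of its parent.

**Rooms of level 5.** Write $w=w_5$. Widen the active well to the shape $S_5$, and call it $a_fW_f$. Shift time so that the next phase is $t\in[-13,13]$.

Let $a_f'$ be nonincreasing, equal to $2$ for $t\le-4$, to $1$ on $[-3,4]$, and to $0$ for $t\ge5$. Draw $\theta$ uniformly from $[0,1]$ and $V$ uniformly from $S_5/8$. Put
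$$z=y-Z-V-(t-\theta)\mathbf e_2,\qquad\varrho=\sqrt{(t-\theta)^2+\|z\|^2},\qquad W=\varphi(\|z\|/w).$$
Choose smooth functions $b$ and $J$ as follows.

- We have $0\le b'\le2$, with $b=0$ for $t\le\theta-2w$ and $b'=2$ for $t\ge\theta-w$.
- We have $0\le J'\le\frac18$, with $J'=0$ on $[0,w/8]$, $J'=\frac18$ on $[w/4,10]$, and $J=0$ on $[11,\infty)$.

Their transitions are rescaled smooth steps.

The room contributes $a_fW_f-J(\varrho)$ to $H$ before time $\theta-2w$. Afterwards it contributes (11) minus $J(\varrho)$. The two formulas join smoothly, because at that time $W$ is supported in the floor. At the end of the phase, bring $W$ to rest and remove the abandoned well as in step 5. The whole room takes time $O(1)$.

**The whole function.** Start with a ball of radius $10$ centered at $0$. Its depth vanishes for $t\le-20$, is nondecreasing, and has derivative $2$ from $t=-19$ on. At time $N$, narrow it to radius $w_1=1$. Run step 3 with $k=0$ and $Z=0$. Then move to a point $V_*$ uniform on $S_0/8$, and decrease the depth to zero, taking time $N$ for each.

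**Proof of (a).** Every term has depth $O(D_{k-1})$ and semi-axes at least $w_k$, for some $k$. Since $D_{k-1}/w_k^3=N$ and $w_k\le1$, it satisfies the claimed bounds. The cone $J(\varrho)$ has derivatives up to order three of size $O(w_5^{-2})=O(N)$.

**Proof of (b).** Let $\Phi=B-H$. Where no well or cone is present, $\|\nabla B\|\gtrsim1$. For $t\le-2$, we have $\partial_t\Phi\le-1$. On an abandoned well, $\partial_t\Phi\ge1$. Apart from the final decrease at $V_*$, four cases remain.

*Ordinary motion.* The active well is concentric with the innermost frozen well or lies in its floor. Hence $\|\nabla_y\Phi\|\ge a\|\nabla_yW\|$. Since $|\partial_tW|\lesssim\|\nabla_yW\|$, we get
$$|\partial_t\Phi-(1-2W)|\lesssim\|\nabla_y\Phi\|.$$
This gives $\|\nabla\Phi\|\gtrsim1$ if $W\notin[\frac14,\frac34]$. Otherwise $a\|\nabla_yW\|\gtrsim1$, because $a$ is at least the largest semi-axis.

The initial segment is covered as well. For $\|y\|\le5$, we have $\partial_t\Phi\le-1$. For $\|y\|>5$, the radial derivative of $B$ is at least $(1-\partial_tB)/4$, so the displayed estimate still holds.

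*Crossing a wall: formula (11) applies, with $W>0$ and $W_f<1$.* Up to a constant,
$$\Phi=(1-W)A+WA',\qquad A=t-a_fW_f+J,\qquad A'=t-a_f-b+J,$$
where $J=0$ if $k\le4$. Let $\partial_v=\partial_t+\partial_{y_2}$, so that $\partial_vW=0$. Put $\Gamma=a_f|\varphi'|/R_k$, with $\varphi'$ evaluated at the argument of $W_f$.

The channel crosses the wall outwards, at an angle bounded away from zero. Therefore $-a_f\partial_{y_2}W_f\asymp\Gamma$. For $k=5$, we also have $t-\theta\ge R_5/4\gg w$, which gives $1-a_f'W_f+\partial_vJ\ge\frac1{16}$. Thus, at every level,
$$\partial_vA\asymp1+\Gamma,\quad-\partial_vA'\asymp1,\quad\|\nabla_yA\|\lesssim1+\Gamma,\quad\|\nabla_yA'\|\lesssim1,\quad b\gtrsim R_k.$$

Suppose that $|\partial_v\Phi|$ is below a small constant. Then $W\gtrsim1$ and $(1-W)(1+\Gamma)\asymp1$. Consequently $\nabla_y\Phi=-(A-A')\nabla_yW+O(1)$. Since $A-A'=a_f(1-W_f)+b$, the properties of $\varphi$ give
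$$(A-A')\|\nabla_yW\|\gtrsim\frac{\Gamma^2R_k^2/a_f+R_k}{w_k(1+\Gamma)}\gtrsim\frac{\min\{R_k,\sqrt{R_k^3/a_f}\}}{w_k}.$$
This tends to infinity by (10).

*The floor of a level-5 room.* Put $g=(1-a_f')+J'(\varrho)(t-\theta)/\varrho$. Then
$$\partial_v\Phi=g-b'W,\qquad\partial_{\|z\|}\Phi=J'\|z\|/\varrho+b|\varphi'|/w.$$
Both summands of $g$ have the weak sign of $t-\theta$, and $|g|\le\frac98$. If $\varrho\ge w/4$, then
$$|g|+J'\|z\|/\varrho\ge\tfrac18.$$
Indeed, $\varrho\le10$ for $t\in[-4,5]$, and $|1-a_f'|=1$ at other times.

This settles $t\le\theta-w$, where $g$ and $-b'W$ are both nonpositive. At later times $b'=2$, and there are three possibilities.

- If $W\ge\frac34$, then $\partial_v\Phi\le-\frac38$.
- If $W\le\frac1{32}$, the absolute values of the two derivatives sum to at least $\frac1{16}$.
- Otherwise $\|z\|>w/2$. If $t\le\theta+w$, then $J'\|z\|/\varrho\ge\frac1{24}$. If not, then $b\ge w$ and $b|\varphi'|/w\gtrsim1$.

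*The rest of a level-5 room.* Here $\Phi=A$ up to a constant, and $W_f<1$. If $W_f\le\frac14$, then $\partial_tA\ge\frac14$. If $\frac14<W_f<\frac{63}{64}$, the wall has gradient $\gtrsim a_f\gg1$.

Suppose that $W_f\ge\frac{63}{64}$. For $t\notin[-4,5]$, we have $|\partial_tA|\ge\frac12$. Otherwise use the direction $u=(t-\theta,\,y-Z-V)$. The wall contributes nonnegatively, because $Z+V$ lies in its convex floor. Hence
$$\langle\nabla A,u\rangle\ge-\tfrac1{32}|t-\theta|+\tfrac18\varrho\gtrsim\|u\|.$$

**Proof of (c).** Number the $N$ rooms of level 5 in time order. Attach the variables $V$ and $\theta$ of each room to the last level-5 room it contains. Do the same for the increment $U_j$ leading to its next sibling. Attach $V_*$ to room $N$.

Let $\mathcal F_\tau$ be generated by the variables attached to rooms $1,\dots,\tau$. Say that the cut $\tau$ lies in a room if that room contains level-5 room number $\tau+1$. A level-$k$ room contains $D_k$ cuts.

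For a random position $X$, let $\Pi(X)$ be the sum of the essential suprema of its conditional densities given $\mathcal F_\tau$. The sum runs over the cuts at which $X$ has not been revealed. For a level-$k$ room with center $Z$, we claim
$$\Pi(Z)\lesssim D_k^{-6},\qquad\Pi(X)\lesssim D_k/v_k.\tag{12}$$
Here $X$ is the center of the active well at any fixed time on its *exit route*. This route runs from $Z+V$ to the next sibling's center, or to the parent's point $Z_{\rm par}+V_{\rm par}$.

Suppose the room is the $j$th child of its parent. At cuts before the parent, either position is $Z_{\rm par}$ plus an independent vector. By induction, these cuts contribute $O(D_{k-1}^{-6})$, which is within both bounds.

Now take a cut in child $j-n$. A sum of $n\ge1$ uniforms on $[-D_k,D_k]$ has a unimodal density bounded by $O(1/(\sqrt nD_k))$. After folding, $O_j$ has conditional density
$$\lesssim\big(n^{-1/2}D_k^{-1}+R_{k-1}^{-1}\big)^7\lesssim D_k^{-7}p_n,\qquad p_n=(1+n)^{-7/2}+D_k/D_{k-1}.$$
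The sum of $p_n$ over the siblings is $O(1)$. This proves the first bound in (12).

Until the room ends, $X=Z+Y$. Here $Y$ is independent of $Z$, has norm $O(D_k)$, and has density $O(1/v_k)$. For $k=5$, this uses the random time: $V-\theta\mathbf e_2$ has density $O(R_5^{-5})$. Afterwards, $X=(1-\beta)(Z+Y)+\beta X'$, where $X'$ is the target and $\beta\in[0,1]$ is deterministic. We show that the conditional density of $X$ is $O(p_n/v_k)$ for every $n\ge0$.

- Suppose $X'$ is the next sibling's center. Then $X$ is within $O(D_k)$ of $Z$, and $Z$ lies in a given ball of that radius with probability $O(p_n)$. Given $U_1,\dots,U_{j-1}$, the density of $X$ is $O(1/v_k)$. This follows from $Y$ if $\beta\le\frac12$, and from $U_j$ and (9) otherwise.
- Suppose $X'=Z_{\rm par}+V_{\rm par}$. If $\beta\le\frac12$, condition on $V_{\rm par}$ and argue in the same way. If $\beta>\frac12$, then $V_{\rm par}$ alone gives density $O(R_{k-1}^{-7})=O(p_n/v_k)$.

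Summing over the cuts proves (12).

At a fixed time, $H$ is a sum of $O(1)$ terms. We split (11) as $a_fW_f+(a_f(1-W_f)+b)W$. Once the center of a term is revealed, the term is measurable and has zero conditional variance. Before that, we bound its variance by its second moment.

- A well centered at $Z$ with radius $r\le R_k$, for $k\le4$, has squared first and second derivatives $\lesssim D_{k-1}^2(r^{-2}+r^{-4})$ on a set of volume $O(r^7)$. Its total contribution is $\lesssim D_{k-1}^2R_k^5\,\Pi(Z)$. For $k=5$, the corresponding bound is $D_4^2R_5^2\,\Pi(Z)$. Both are $O(1)$ by (8).
- A well on an exit route has radius at most $w_k\le1$. It contributes $\lesssim D_{k-1}^2w_k^3\,\Pi(X)$, which is $O(1)$ by (9).
- A cone has first and second derivatives $O(1/(\varrho+w))$, and it is supported within $O(1)$ of $Z$. The pair $(\theta,V_1)$ has a bounded density in the plane, so $\mathbb E[(\varrho+w)^{-2}\mid Z]=O(\log N)$. The cone contributes $\lesssim(1+\Pi(Z))\log N$.

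All these bounds are deterministic and uniform in $y$. This proves (c). ∎

### C.2 Proof of Lemma 4.2

Let $\Psi$ be $F(x)$ plus the length travelled so far. Along a descent step, $F$ decreases by at least five times the distance moved. A completed epoch therefore decreases $\Psi$ by at least $4$. By (3), a level-$i$ jump decreases it by at least $h_i$. Since the gap is at most $N$, this bounds the length and the number of jumps. It also shows that there are $O(N)$ visits.

A cell is determined by its chain of cubes, so each cube belongs to $O_q(1)$ cells. The trajectory meets $O(N/(Gh_i))$ cubes of side $Gh_i$. Every other level-$i$ cell either has the same cube as its parent or results from a split. Splits create $O(G^dN/(G^{d+1}h_i))$ cells. Induction on $i$ gives the cell count.

Discard the first $h_i$ visits of each level-$i$ cell. This removes $\lesssim N/G$ visits. Let $y$ be a point of the epoch following a remaining visit. For each cell $C$ of that visit, of level $i$, we have $y\in3P$. The decrease of $\Psi$ gives
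$$F(y)+\|y-x_C\|\le F(x_C)-4h_i.$$
Thus (3) holds at every level, and $y\in\Omega_m$. ∎

### C.3 Proof of Lemma 4.3

The slopes of $\kappa$ are $3.52,\ 5$ for $d=6$. They are approximately $2.72,\ 3.61,\ 4.43,\ 5.99$ for $d=7$.

In each inequality, the left side minus the right side is convex in $\alpha'$. After substituting $\alpha'=\alpha$ or $\alpha'=\gamma(\alpha)$, it is convex in $\alpha$ between consecutive nodes. It therefore suffices to check the nodes. The only values needed between nodes, all for $d=7$, are
$$\kappa(0.28)<0.4410,\qquad\kappa(0.358)<0.7228,\qquad\kappa(0.716)<2.3063.$$
Substitution proves the claims. ∎

### C.4 Proof of Lemma 4.4

We choose $q$ so large that $N^\zeta$ dominates all the absolute powers of $G$ below.

**Dense cubes.** A $j$-dense cube is dense at all earlier stages, and it has $e(Q)\lesssim\mu_j(Q)$. A cube that is not $j$-dense has $\mu_j(Q)<e(Q)$. By (2), $\mu_j$ is then additive over its children.

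The maximal $j$-dense cubes in a root cover $\Omega_j$ there and have side at least $s_j$. By additivity,
$$\text{those inside any cube }Q\text{ have total weight }\lesssim\mu_j(Q)\le e(Q).\tag{13}$$
In particular, any subfamily has weight $\lesssim$ the content of its union. To *refine a cube at stage $j$* is to replace it by its maximal $j$-dense subcubes. We say that these are *born at stage $j$*.

A percolation from $Q$ for the set $\Omega_j$ costs $\preceq\omega(Q)/h_j^2$, apart from opening the ancestors of $Q$. For $A$ cubes in a root of a level-$i$ cell, opening those ancestors costs
$$\preceq1+\sum_\ell\min\{A,(h_i/\ell)^d\}\frac{\ell^2}{h_j^2}\preceq1+A^{1-2/d}\frac{h_i^2}{h_j^2}.\tag{14}$$
Procedure (S1) thus costs $\preceq N^{-\zeta}h_i$ and is never aborted. By Lemma 2.1, its failure implies, for each root,
$$\mu_i(R)\lesssim N^\zeta|R|/h_i^3.\tag{15}$$

**Hosts.** For the analysis, we give each initialized cell a disjoint family of cubes, called *hosts*, that covers its set $\Omega$. At level $0$, refine the roots at stage $0$. At level $i\ge1$, write $b=b(i)$ and treat each root $R$ as follows.

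1. If $R$ lies in a host of the parent cell, refine $R$ at stage $i$.
2. Otherwise, the parent's hosts that meet $R$ lie strictly inside it. Keep those born after stage $b$, and refine the others at stage $b$. Keep a resulting cube if it passes all the tests of (S2). If it fails one, refine it at its first failing stage.

Birth stages never decrease along this construction.

For each cell, consider the following $O(q)$ families:

- all its hosts, together with all cubes created in it;
- for each $j>b$, the cubes created in it with birth stage $j$.

Call a level-$i$ cell with cube $P$ *overloaded* if, for some level-$l$ ancestor and one of that ancestor's families, the members inside $3P$ carry more than a fraction $G^{d+1}h_i/h_l$ of the family's weight. Call a cell *good* if neither it nor an ancestor is overloaded.

Each cube lies in $3P$ for $O_q(1)$ cells. A level-$l$ cell therefore overloads $\lesssim h_l/(G^{d+1}h_i)$ descendants of level $i$, and these hold $\lesssim h_l$ visits. By Lemma 4.2, all but $\lesssim N/G$ visits lie in good cells.

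**The induction.** We claim that, in a good level-$i$ cell,
$$\text{the hosts have weight at most }K_i,\tag{16}$$
$$\text{the cubes created with birth stage }j>b\text{ have weight }\preceq h_ik_j.\tag{17}$$
At level $0$, (16) follows from (13), (15) and $\kappa(1)\ge d-3+10\zeta$. Let $i\ge1$.

In case 1, $e(R)\le K_{i-1}$, so $|R|\preceq K_i^{d/(d-2)}$. By (13) and (15), the new cubes have weight $\preceq h_ik_i$.

In case 2, the cubes created at stage $b$ have weight $\lesssim K_{i-1}\preceq K_i$. A cube failing at stage $j$ has $\mu_j(Q)<e(Q)/n_{ij}$. The replacements of all such cubes have weight $\preceq K_i/n_{ij}=h_ik_j$.

This proves (17). By (5), all cubes created in the cell have weight $\preceq K_i$.

By goodness and (17), the hosts born at a stage $j>b$, whether here or in an ancestor, have weight
$$\preceq h_ik_j\le N^{-\zeta}K_i.\tag{18}$$
It remains to bound the hosts born at stage $b$. They pass every test of (S2), so we must show that (S2) stays within its budget.

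**Counting survivors.** Fix a root $R$ containing such a host. For $b\le j<i$, let $\mathcal A_j$ consist of the maximal $b$-dense cubes in $R$ that pass the tests of (S2) through stage $j$. We show that
$$\operatorname{weight}(\mathcal A_j)\preceq h_iK_j/h_j.\tag{19}$$

The parent has a host strictly inside $R$ that was born at a stage at most $b$. In the history of that host, take the last cube containing $R$. This cube was refined, in a cell of some level $l<i$, at a stage at most $b$. Its pieces that meet $R$ lie inside $R$ and contain every $b$-dense cube of $R$.

By goodness and (13), $\operatorname{weight}(\mathcal A_b)\preceq h_iK_l/h_l$. This proves (19) for $j\le l$, because $K_j/h_j$ decreases with $j$.

Now let $j>l$. The level-$j$ hosts that meet $R$ lie inside it. So do all cubes born after stage $b$ that meet it. Follow a cube $Q\in\mathcal A_j$ through the construction up to level $j$. A refinement at a stage at most $b$ leaves $Q$ inside a single piece. There are therefore two possibilities.

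- The cube $Q$ lies in a level-$j$ host. By goodness, (13) and (16), such cubes have total weight $\preceq h_iK_j/h_j$.
- The cube $Q$ lies in a cube that was refined at a stage $j'\in(b,j]$. The resulting pieces that meet $Q$ are $b$-dense, so they lie inside $Q$ by maximality. They cover $\Omega_{j'}\cap Q$. Since $Q$ passed test $j'$, we have $e(Q)\lesssim n_{ij'}\mu_{j'}(Q)$. By goodness and (17), such cubes have total weight $\preceq n_{ij'}h_ik_{j'}=K_i\le h_iK_j/h_j$.

This proves (19).

**The cost of (S2).** The initial percolations, including their density tests, cost
$$\preceq1+\frac{N^\zeta h_i^d}{K_ih_b^2}\preceq N^{-\zeta}h_i,$$
by (4). By (13) and (19), the expected number of cubes reaching test $j$ is
$$\preceq A_j:=N^\zeta\,\frac{K_j/h_j}{K_i/h_i}.$$
Each such cube has $\omega(Q)\preceq K_i^{2/(d-2)}$. Their tests have expected cost
$$\preceq\frac{A_jn_{ij}K_i^{2/(d-2)}}{h_j^2}=\frac{N^\zeta K_jK_i^{2/(d-2)}}{k_jh_j^3}\le\frac{N^\zeta h_iK_j^{d/(d-2)}}{k_jh_j^4}=N^{-\zeta}h_i.$$
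The inequality holds because the slopes of $\kappa$ are at least $(d-2)/2$. By (14), Jensen's inequality and (6), opening their ancestors also has expected cost $\preceq N^{-\zeta}h_i$.

A repetition is therefore aborted with probability at most $1/4$. Suppose the hosts born at stage $b$ in $R$ had weight above $C_qN^{-\zeta}K_i$, for a large constant $C_q$. By (13) and Lemma 2.1, a repetition would reach one of them with probability at least $3/4$. The search would then have succeeded, which is impossible for an initialized cell.

Together with (18), the total host weight is $\preceq N^{-\zeta}K_i$. This proves (16). Since (16) has no hidden factor, the powers of $G$ do not accumulate in the induction.

**The last level.** We have $K_m<1$, so every host of a good level-$m$ cell has side $\ell<1$. A host born at stage $j$ has $\ell\ge s_j$, and hence $\ell\le e(Q)/s_j^{d-5}$. By (16), (18) and (7), the sum of the sides is
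$$\preceq K_m\Big(\frac N{h_{b(m)}}\Big)^{(d-5)/p}+\sum_{j>b(m)}h_mk_j\Big(\frac N{h_j}\Big)^{(d-5)/p}\preceq N^{-\zeta}h_m.$$
This is at most $h_m$, as required. ∎
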